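# Geometric Rényi Differential Privacy without Harnack Inequalities: A Direct Proof from Bochner's Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Jiang, Mostajeran and Hu showed that Brownian motion on a complete manifold with $\mathrm{Ric}\ge -K$, run for time $t$ from a summary of sensitivity $\Delta$, is $(\alpha,\varepsilon)$-Rényi differentially private with $\varepsilon=K\alpha\Delta^2/(2(1-e^{-2Kt}))$. Their argument rests on Wang's dimension-free Harnack inequality. We prove the theorem in about a page, starting from Bochner's formula. The proof consists of one pointwise inequality, one integration by parts and one elementary integral. It covers every $K\in\mathbb R$ and every $\alpha>1$, treats compact and noncompact manifolds alike, and includes the Langevin mechanism.

## 1 Introduction

Statistical summaries such as mean directions, mean shapes and covariance matrices take values in curved spaces. When they are computed from confidential records, the noise that protects them should be defined on the same space [14]. Chang, Jiang, Mostajeran and Hu [7] use Brownian motion for this purpose. Their main theorem [7, Section 3.2] bounds its Rényi differential privacy (RDP) budget [12] through a lower bound on the Ricci curvature.

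### 1.1 Motivation

In [7] the budget is deduced from Wang's Harnack inequality. The two statements are dual to each other [1, Section 6.2], so the difficulty lies in the quoted inequality. Its known proofs follow three main routes.

1. *Interpolation along a geodesic.* Wang [16] differentiates $P_s((P_{t-s}h)^\beta)(\gamma_s)$ along a suitably parametrized geodesic $\gamma$. He controls the derivative by the commutation theorem
$$|\nabla P_th|\le e^{Kt}P_t|\nabla h|. \tag{1}$$

2. *Reverse functional inequalities.* Bakry, Gentil and Ledoux [3, Section 2] combine (1) with an interpolation to prove the reverse isoperimetric inequality of Bakry and Ledoux [4]. They then derive Wang's inequality by rearrangement. A reverse logarithmic Sobolev inequality, also proved by interpolation, can be used instead; see [6].

3. *Coupling.* Arnaudon, Thalmaier and Wang [2] couple two diffusions by parallel translation, force them to meet, and apply Girsanov's theorem. Altschuler and Chewi [1] develop an information-theoretic counterpart, chiefly in Euclidean space.

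Each route has two layers. Curvature first gives a contraction property, either for gradients or for a coupling. A second argument then converts contraction into a comparison of transition laws.

### 1.2 Our contribution

We show that the second layer can be dropped. Let $u=P_th$ take values in $(0,1)$, let $I$ be the Gaussian isoperimetric profile, and put $\sigma^2=(1-e^{-2Kt})/K$. The proof rests on the function
$$S=\sigma|\nabla u|-I(u),$$
which has two properties.

- By Bochner's formula, $S$ is a subsolution of the heat equation wherever $S>0$. The gradient of $u$ does not vanish there, so $|\nabla u|$ needs no regularization.
- Since $S_+\le\sigma|\nabla u|$, the function $S_+$ is square integrable and tends to $0$ in $L^2$ as $t\downarrow0$.

One integration by parts gives $S\le0$, and integrating this inequality gives the Rényi bound. Thus the work normally spent on (1) alone, namely Bochner's formula and a comparison argument, already yields the sharp constant. We use no commutation theorem, semigroup interpolation, coupling, Laplacian comparison or analysis of the cut locus.

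The inequality $S\le0$ is not new. It is due to Bakry and Ledoux [4], and [3] shows that it implies Wang's inequality. The closest earlier proof is that of Bamler [5, Theorem 4.1], who applies the maximum principle to a multiple of $|\nabla\Phi^{-1}(u)|^2$ on compact super Ricci flows, where $\Phi$ is the normal distribution function. That quantity has $I(u)^2$ in its denominator and is not controlled in advance at infinity. Its noncompact treatment by Ma and Zhang [11, Section 3] assumes bounded curvature and uses a preliminary estimate and a noncompact maximum principle.

Our cutoff is the classical one of Gaffney [9]. Our last step is a direct proof of the passage from Gaussian to Rényi privacy of Dong, Roth and Su [8], through a standard integral representation of divergences [15]. What we contribute is the short complete argument made possible by working with $S$, which we have not seen elsewhere.

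### 1.3 Organization

Section 2 lists the background facts. Section 3 states the results, and Section 4 discusses by-products and the role of completeness. Appendix A contains the whole proof of the main theorem.

## 2 Preliminaries

### 2.1 Background and Notations

Let $(\mathcal M,g)$ be a connected Riemannian manifold without boundary, with distance $d$. For a smooth potential $V$, set
$$L=\operatorname{div}\nabla-\langle\nabla V,\nabla\,\cdot\,\rangle,\qquad d\nu=e^{-V}d\mathrm{vol},\qquad \mathrm{Ric}_V=\mathrm{Ric}+\nabla^2V.$$
Brownian motion, normalized as in [7], is the case $V=0$. We reserve $\Delta$ for sensitivity, write $a_+=\max\{a,0\}$, and denote the norm of $L^2(\nu)$ by $\|\cdot\|_2$.

Curvature enters only through Bochner's identity (see [17]): for smooth $v$,
$$\tfrac12L|\nabla v|^2=|\nabla^2v|^2+\langle\nabla v,\nabla Lv\rangle+\mathrm{Ric}_V(\nabla v,\nabla v). \tag{2}$$
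We also use Green's formula $\int\psi\,Lv\,d\nu=-\int\langle\nabla\psi,\nabla v\rangle\,d\nu$. It holds when $\psi$ is Lipschitz with compact support and $v$ is smooth near that support.

### 2.2 Heat Kernel and Heat Semigroup

Let $p_t(x,z)$ be the heat kernel of $L$ with respect to $\nu$, and let $P_th(x)=\int p_t(x,z)h(z)\,d\nu(z)$. We keep the standing assumption of [7] that the diffusion does not explode, so $p_t(x,\cdot)$ is a probability density. The following textbook facts need no curvature hypothesis [10, Chapters 4, 7 and 8].

**Proposition 1.** *The heat kernel is smooth and strictly positive. For $h\in C_c^\infty(\mathcal M)$, the function $u=P_th$ is smooth on $(0,\infty)\times\mathcal M$, solves $\partial_tu=Lu$, and satisfies*
$$\|\nabla P_th\|_2\le\|\nabla h\|_2. \tag{3}$$

Inequality (3) is the decay of the Dirichlet energy. Indeed, if $H\ge0$ is the Friedrichs extension of $-L$, then $\|\nabla v\|_2=\|H^{1/2}v\|_2$, and $H^{1/2}$ commutes with the contraction $P_t=e^{-tH}$.

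### 2.3 Gaussian Profile and Noise Scale

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $I=\varphi\circ\Phi^{-1}>0$ on $(0,1)$. Since $\varphi'(s)=-s\varphi(s)$,
$$(\Phi^{-1})'=1/I,\qquad I'=-\Phi^{-1},\qquad I''=-1/I. \tag{4}$$
For $K\in\mathbb R$ and $t>0$, define $\sigma(t)>0$ by $\sigma(t)^2=(1-e^{-2Kt})/K$, read as $2t$ when $K=0$. Then $\sigma\sigma'=e^{-2Kt}=1-K\sigma^2$, so
$$\sigma'+K\sigma=1/\sigma,\qquad \sigma(0+)=0. \tag{5}$$

## 3 Main Results

### 3.1 Rényi Differential Privacy

For $\alpha>1$, the Rényi divergence of two positive probability densities is
$$D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\,d\nu .$$
A mechanism is *$(\alpha,\varepsilon)$-RDP* if its output laws on any two adjacent datasets have divergence at most $\varepsilon$.

An $\mathcal M$-valued summary $f$ has *global sensitivity* $\Delta$ if $d(f(D),f(D'))\le\Delta$ for all adjacent $D,D'$. Adjacent summaries then lie in one component, so assuming $\mathcal M$ connected loses nothing. The *BM mechanism* releases a sample from $p_t(f(D),\cdot)$ with $V=0$.

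### 3.2 RDP of the Heat Diffusion

The second assertion below is the main theorem of [7].

**Theorem 1.** *Let $\mathcal M$ be complete, with $\mathrm{Ric}_V\ge-K$ for some $K\in\mathbb R$. For all $t>0$, $\alpha>1$ and $x,y\in\mathcal M$,*
$$D_\alpha\big(p_t(x,\cdot)\,\|\,p_t(y,\cdot)\big)\le\frac{\alpha\,d(x,y)^2}{2\sigma(t)^2}. \tag{6}$$
*In particular, if $\mathrm{Ric}\ge-K$ and $f$ has global sensitivity $\Delta$, then the BM mechanism with diffusion time $t$ is $(\alpha,\varepsilon)$-RDP with*
$$\varepsilon=\frac{K\alpha\Delta^2}{2(1-e^{-2Kt})},$$
*read as $\alpha\Delta^2/(4t)$ when $K=0$.*

Solving for $t$ gives the calibration of [7]. For $K<0$ it is $t=\big(\log(2\varepsilon)-\log(2\varepsilon-K\alpha\Delta^2)\big)/(2K)$, and for $K=0$ it is $t=\alpha\Delta^2/(4\varepsilon)$.

Call $h$ a *test* if $h\in C_c^\infty(\mathcal M)$, $0\le h<1$ and $h\not\equiv0$. For a test we have $0<P_th<1$. One may think of $P_th(x)$ as the probability that an adversary using $h$ answers "yes" when the true summary is $x$. The next lemma limits how fast this probability varies with $x$.

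**Lemma 1.** *Under the hypotheses of Theorem 1, every test $h$ satisfies*
$$\sigma(t)\,|\nabla P_th|\le I(P_th)\qquad\text{for all }t>0 .$$

Both statements are proved in Appendix A.

**Remark 1.** A one-dimensional example explains the choice of $S$. On $\mathbb R$ with $V(x)=-Kx^2/2$, the diffusion started at $x$ has law $\mathcal N(e^{Kt}x,\,e^{2Kt}\sigma(t)^2)$, so (6) is an equality. The solution starting from $\mathbf 1_{(0,\infty)}$ is $u=\Phi(x/\sigma(t))$, and for it $S$ vanishes identically.

### 3.3 RDP of the Langevin Process

The Langevin mechanism of [7] releases a sample from $p_t(f(D),\cdot)$ with $V=\lambda\,d(o,\cdot)^2/2$, where $o$ is a fixed anchor. Its guarantee [7, Section 3.3] is a special case of (6).

**Theorem 2.** *Let $\mathcal M$ be a Hadamard manifold with $\mathrm{Ric}\ge-K$, let $\lambda>K>0$, and let $f$ have global sensitivity $\Delta$. The Langevin mechanism is $(\alpha,\varepsilon)$-RDP at time*
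$$t=\frac1{2(\lambda-K)}\log\Big(1+\frac{(\lambda-K)\alpha\Delta^2}{2\varepsilon}\Big).$$

*Proof.* On a Hadamard manifold, $d(o,\cdot)^2/2$ is smooth with Hessian at least $g$ [13, Chapter 6]. Hence $\mathrm{Ric}_V\ge k:=\lambda-K$. Applying (6) with $-k$ in place of $K$ gives the budget $k\alpha\Delta^2/(2(e^{2kt}-1))$, which equals $\varepsilon$ at the stated time. ∎

## 4 Discussions

### 4.1 Gaussian Privacy and the Harnack Inequality

Inequality (11) in the appendix extends from tests to all measurable $h:\mathcal M\to[0,1]$, by approximation in $L^1$ of the sum of the two output laws. It then says that the mechanism is $\Delta/\sigma(t)$-Gaussian differentially private in the sense of [8]. This is the privacy reading of [3, Corollary 2.2].

Wang's inequality also follows. For measurable $F\ge0$ and $\beta>1$, Hölder's inequality and (6) with $\alpha=\beta/(\beta-1)$ give
$$(P_tF(x))^\beta\le P_t(F^\beta)(y)\,\exp\Big(\frac{\beta\,d(x,y)^2}{2(\beta-1)\sigma(t)^2}\Big).$$

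### 4.2 The Role of Completeness

In [7], geodesic completeness is a hypothesis of the quoted Harnack inequality and is not repeated in the statement of the main theorem. It must be understood there, because the theorem is false under stochastic completeness alone.

To see this, take the flat double cover of the punctured plane, with coordinates $r>0$ and $\theta\in\mathbb R/4\pi\mathbb Z$. Its Brownian motion $B$ is the lift of a planar one, which never hits the origin, so $B$ does not explode. Let $p,q$ be its densities at time $t$ when started at $x=(\rho,0)$ and $y=(\rho,2\pi)$.

The function $F=r^{1/2}\cos(\theta/2)$ is harmonic. On $[0,t]$ the local martingale $F(B_s)$ is dominated by the integrable variable $\sup_{s\le t}r(B_s)^{1/2}$, so it is a martingale. Hence $\int F(p-q)\,d\nu=2\sqrt\rho$. Also $\int F^2q\,d\nu\le\mathbb E\,r(B_t)\le(\rho^2+4t)^{1/2}$. By Cauchy–Schwarz,
$$4\rho\le(\rho^2+4t)^{1/2}\int\frac{(p-q)^2}{q}\,d\nu=(\rho^2+4t)^{1/2}\big(e^{D_2(p\|q)}-1\big).$$
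Since $d(x,y)\le2\pi\rho$, the bound (6) would make the right side $O(\rho^2)$ as $\rho\downarrow0$, which is impossible.

## Appendix A. Supplemental material

### A.1 Proof of Lemma 1

Put $u=P_th$, $w=|\nabla u|$ and $S=\sigma w-I(u)$. The function $S$ is continuous on $(0,\infty)\times\mathcal M$ and smooth on the open set $\{w>0\}$. This set contains $\{S\ge0\}$, because $I(u)>0$.

*Step 1: $S$ is a subsolution where it is positive.* On $\{w>0\}$ we have $\nabla w=\nabla^2u(\nabla u/w)$, so $|\nabla w|\le|\nabla^2u|$. Moreover, $\frac12Lw^2=wLw+|\nabla w|^2$ and $w\,\partial_tw=\langle\nabla u,\nabla Lu\rangle$. Thus (2) gives
$$w\,(\partial_t-L)w=|\nabla w|^2-|\nabla^2u|^2-\mathrm{Ric}_V(\nabla u,\nabla u)\le Kw^2 .$$
By the chain rule and (4), $(\partial_t-L)I(u)=-I''(u)w^2=w^2/I(u)$. Using (5), we obtain
$$(\partial_t-L)S\le\frac w\sigma-\frac{w^2}{I(u)}=-\frac{w}{\sigma I(u)}\,S. \tag{7}$$
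In particular, $\partial_tS\le LS$ on $\{S>0\}$.

*Step 2: $S_+$ vanishes.* Since $S_+\le\sigma w$, inequality (3) gives
$$\|S_+(t,\cdot)\|_2\le\sigma(t)\,\|\nabla h\|_2 . \tag{8}$$
Fix $o\in\mathcal M$ and $R>0$, and let $\eta=(1-d(o,\cdot)/R)_+$. This function is $1/R$-Lipschitz, and its support is compact because $\mathcal M$ is complete. Set $E(t)=\int\eta^2S_+^2\,d\nu$.

As $S$ is smooth near $\{S\ge0\}$, the function $S_+^2$ is $C^1$, and Green's formula applies with $\psi=\eta^2S_+$ and $v=S$. By Step 1,
$$
\begin{aligned}
E'(t)&\le2\int_{\{S>0\}}\eta^2S\,LS\,d\nu\\
&=2\int_{\{S>0\}}\Big(S^2|\nabla\eta|^2-|\eta\nabla S+S\nabla\eta|^2\Big)\,d\nu
\;\le\;\frac2{R^2}\,\|S_+(t,\cdot)\|_2^2 .
\end{aligned}\tag{9}
$$
By (8), $E(0+)=0$. Integrating (9) and using (8) again,
$$\int\eta^2S_+(t,\cdot)^2\,d\nu\le\frac{2\|\nabla h\|_2^2}{R^2}\int_0^t\sigma(s)^2\,ds. \tag{10}$$
As $R\to\infty$, we have $\eta\uparrow1$ and the right side tends to $0$. Hence the continuous function $S_+$ is zero. ∎

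### A.2 Proof of Theorem 1

Write $p=p_t(x,\cdot)$, $q=p_t(y,\cdot)$ and $\mu=d(x,y)/\sigma(t)$, and let $h$ be a test. By Lemma 1 and (4), $|\nabla\Phi^{-1}(P_th)|\le1/\sigma(t)$. With $s_0=\Phi^{-1}(P_th(y))$, this gives
$$P_th(x)\le\Phi(s_0+\mu). \tag{11}$$
Therefore, for every $c>0$,
$$\int h\,(p-cq)\,d\nu\le\Phi(s_0+\mu)-c\,\Phi(s_0)=\int_{-\infty}^{s_0}\big(\varphi(s+\mu)-c\varphi(s)\big)\,ds .$$
The set $\{p>cq\}$ is open. If it is nonempty, its indicator is a pointwise limit of tests, and dominated convergence yields
$$\int_{\mathcal M}(p-cq)_+\,d\nu\le\int_{\mathbb R}\big(\varphi(s+\mu)-c\varphi(s)\big)_+\,ds. \tag{12}$$
If it is empty, (12) is trivial.

For $a,b>0$, direct integration over $0<c<a/b$ shows that
$$\alpha(\alpha-1)\int_0^\infty(a-cb)_+\,c^{\alpha-2}\,dc=a^\alpha b^{1-\alpha}.$$
Integrate (12) against $\alpha(\alpha-1)c^{\alpha-2}\,dc$. Tonelli's theorem and completing the square give
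$$\int_{\mathcal M}p^\alpha q^{1-\alpha}\,d\nu\le\int_{\mathbb R}\varphi(s+\mu)^\alpha\varphi(s)^{1-\alpha}\,ds=e^{\alpha(\alpha-1)\mu^2/2}\int_{\mathbb R}\varphi(s+\alpha\mu)\,ds=e^{\alpha(\alpha-1)\mu^2/2}.$$
Thus $D_\alpha(p\|q)\le\alpha\mu^2/2$, which is (6). The privacy statement follows with $V=0$, $x=f(D)$ and $y=f(D')$. ∎
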